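# The Gradient Complexity of Sparse Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the gradient evaluations needed to minimize a nonconvex function whose Hessian is $L$-Lipschitz and has a known sparsity pattern with a bounded number of nonzeros per row. Let $\omega\ge2$ be the order of the largest dense principal submatrix of the pattern. Suppose that a global minimizer lies within distance $R$ of the starting point, with value at most $\Delta$ lower. We give a deterministic algorithm that finds a point with gradient norm at most $\epsilon$ using $O(1+N)$ evaluations, independently of the number of variables, where

$$N=\min\{\sqrt L\,\Delta\,\epsilon^{-3/2},\ (LR^2/\epsilon)^{3\omega/(2\omega+6)}\}.$$

For tridiagonal Hessians this lowers the order from $\epsilon^{-3/2}$ to $\epsilon^{-3/5}$. For every $\omega\ge2$ we also prove that $N^{1-o(1)}$ evaluations are necessary on sufficiently large five-point grid patterns, even for randomized algorithms that receive all derivatives. Arithmetic is not counted.

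**Key Words.** unconstrained optimization, sparsity, Hessian, evaluation complexity, lower bounds.

**AMS(MOS) subject classification.** 65K10, 90C26, 90C60

## 1. Introduction.

This paper is concerned with the problem

$$\min_{x\in R^n} f(x), \tag{1.1}$$

where $f$ is twice differentiable and may be nonconvex. Write $g=\nabla f$ and $H=\nabla^2f$. We are given a symmetric set $M$ of index pairs, containing the diagonal, such that $H_{ij}\equiv0$ for $(i,j)\notin M$. We assume that

$$\|H(x)-H(y)\|\le L\|x-y\|,\qquad \|x^0-x^*\|\le R,\qquad f(x^0)-f(x^*)\le\Delta, \tag{1.2}$$

for all $x,y$, where $x^0$ is the starting point and $x^*$ is some global minimizer. The norms are Euclidean and spectral, and no bound on $\|H\|$ is assumed. Call this class $\mathcal F(M,L,R,\Delta)$. We ask how many evaluations of $g$ are needed to find an *$\epsilon$-stationary point*, that is, a point with $\|g(x)\|\le\epsilon$.

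Curtis, Powell and Reid [6] observed that one difference can determine a whole group of columns of a sparse matrix. Powell and Toint [14] and Coleman and Moré [5] developed this idea for Hessians. Li [10] corrects one group per iteration, at a cost of two gradients, and obtains a better local efficiency index than recomputing the matrix.

These methods use sparsity to make a Newton step cheaper. Globally, a regularized Newton method takes $O(\sqrt L\Delta\epsilon^{-3/2})$ steps [13]. Reusing Hessians reduces the factor multiplying this bound [1, 7, 11], and the best factor for dense problems is now known [16]. The exponent $3/2$ is the same in all these results. Without known structure it cannot be lowered: Carmon, Duchi, Hinder and Sidford [4] prove lower bounds of order $\sqrt L\Delta\epsilon^{-3/2}$ when $\Delta$ is given and $(LR^2/\epsilon)^{3/2}$ when $R$ is given. Smaller exponents are known in fixed dimension [3, 9, 15], with bounds that deteriorate as $n$ grows.

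We show that sparsity lowers the exponent in every dimension when $R$ is given, and we determine by how much.

DEFINITION 1.1. *A clique is a nonempty index set $S$ with $S\times S\subset M$. Let $\omega$ be the largest size of a clique, and let $D$ be the largest number of elements of $M$ in one row.*

We assume throughout that $\omega\ge2$, and set

$$N=\min\Big\{\sqrt L\,\Delta\,\epsilon^{-3/2},\ \big(LR^2/\epsilon\big)^{3\omega/(2\omega+6)}\Big\}. \tag{1.3}$$

THEOREM 1.2. *There is a deterministic algorithm that, given $M,L,R,\Delta,\epsilon$, finds an $\epsilon$-stationary point of every $f\in\mathcal F(M,L,R,\Delta)$ with at most $C(1+N)$ gradient evaluations. The constant $C$ depends only on $\omega$ and $D$.*

For the lower bound, place $k$ unknowns at each site of an $m\times m$ grid. Let the pattern $M_{m,k}$ couple all unknowns at the same site, and couple corresponding unknowns at horizontally or vertically adjacent sites. This is the five-point discretization of $k$ interacting fields. It has $\omega=\max\{k,2\}$ and $D\le k+4$.

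THEOREM 1.3. *For every $k\ge1$ and $\eta>0$ there is a constant $C$ with the following property. Let $N\ge C$ and $m\ge C\log N$. Suppose that a randomized algorithm evaluates $f$ and all its derivatives at no more than $T$ points, and returns an $\epsilon$-stationary point with probability at least $1/2$ for every smooth $f\in\mathcal F(M_{m,k},L,R,\Delta)$. Then $T\ge N^{1-\eta}$.*

Thus neither exponent in (1.3) can be improved as a function of $\omega$. The number of groups in a partition of the columns affects only the constant. Table 1 gives some values.

TABLE 1

| $\omega$ | 2 | 3 | 4 | 5 | no structure |
|---|---|---|---|---|---|
| diagonals of the full band matrix | 3 | 5 | 7 | 9 | |
| exponent of $LR^2/\epsilon$ in the upper bound | 3/5 | 3/4 | 6/7 | 15/16 | 3/2 |

The algorithm follows Vavasis [15], who samples a grid and then descends locally. We use the decomposition over cliques of Griewank and Toint [8], and extend the grouping of columns to a grouping of cliques, so that sampling costs as much as in dimension $\omega$.

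The lower bound uses gated chains, as in [4], and a hierarchy of hidden wells of increasing size, a device used for dense problems by Wu et al. [16]. Here the pattern is known, one evaluation inspects all its cliques at once, and no nonlinear term may involve more than $\omega$ variables. These restrictions require a different construction.

Section 2 gives the algorithm and section 3 bounds its cost. Section 4 constructs the hard functions, and section 5 proves Theorem 1.3.

## 2. The algorithm and its properties.

In sections 2 and 3, $C$ denotes constants depending only on $\omega$ and $D$. By shifting and scaling we take $x^0=0$, $f(0)=0$ and $L=R=1$. This does not change $N$. Let $x_S$ be the vector obtained from $x$ by setting the components outside $S$ to zero.

LEMMA 2.1. *(i) There are integers $c_S$, depending only on $M$, with $|c_S|\le D^{\omega-1}$ and*

$$f(x)=\sum_{S\ \mathrm{a\ clique}}c_Sf(x_S). \tag{2.1}$$

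*(ii) The cliques can be divided into at most $\omega D^\omega$ groups with the following property. If a vector $y^S$ supported on $S$ is given for each $S$ in one group, and $y$ is their sum, then $g_i(y)=g_i(y^S)$ for all $i\in S$.*

*Proof.* Möbius inversion gives $f=\sum_Af_A$ over all index sets $A$, where

$$f_A(x)=\sum_{S\subset A}(-1)^{|A\setminus S|}f(x_S).$$

If $i,j\in A$ and $(i,j)\notin M$, then $f_A$ is a sum of mixed differences in $x_i$ and $x_j$, so it vanishes. Each index lies in at most $D^{\omega-1}$ cliques. Collecting terms gives (i).

Say that cliques $S,S'$ conflict if $S\times S'$ meets $M$. A clique conflicts with fewer than $\omega D^\omega$ others, so a greedy assignment gives that many conflict-free groups. Since $g_i$ depends only on the $x_j$ with $(i,j)\in M$, (ii) follows. ∎

We next approximate each restriction of $f$ to a clique. The error must be quadratic near the origin, so that it can be summed over arbitrarily many cliques.

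LEMMA 2.2. *Let $k\le\omega$ and $0<\delta\le1$. Let $\phi:R^k\to R$ have a $1$-Lipschitz Hessian and satisfy $\phi(0)=0$. From $\nabla\phi$ at no more than $C\delta^{-\omega/3}$ points, fixed in advance, one can construct a piecewise quadratic $\tilde\phi$ such that*

$$|\phi(y)-\tilde\phi(y)|\le C\delta\|y\|^2,\qquad y\in[-1,1]^k.$$

*Proof.* First fix $\rho>0$ and an integer $I\ge0$, and put $h=2^{-I}\rho$. Let $\Gamma_i=2^{-i}\rho Z^k\cap[-\rho,\rho]^k$ and $\Gamma_{-1}=\{0\}$. For $0\le i\le I$, join each point of $\Gamma_i$ to a nearest point of $\Gamma_{i-1}$. Integrate the gradient along this segment by the composite midpoint rule with $\lceil2^{7(I-i)/4}\rceil$ nodes. The error on the segment is at most

$$C(2^{-i}\rho)^3\,2^{-7(I-i)/2}=Ch^32^{-(I-i)/2}.$$

Summing along paths to the origin gives $\phi$ on $\Gamma_I$ with error $Ch^3$. Since $\omega>7/4$, the number of evaluations is at most

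$$C\sum_{i=0}^I2^{i\omega+7(I-i)/4}\le C2^{I\omega}.$$

At each point of $\Gamma_I$, evaluate the gradient and obtain the Hessian, with error $Ch$, by forward differences of step $h$. The quadratic model at the nearest grid point then has error $Ch^3$ throughout $[-\rho,\rho]^k$.

Apply this for every $\rho\in\{1,\frac12,\frac14,\dots\}$ with $\rho\ge\delta$, taking the least $I$ with $2^{3I}\ge\rho/\delta$. Then $h^3\le\delta\rho^2$, and we use the resulting model where $\rho/2<\|y\|_\infty\le\rho$. The total cost is at most $C\sum_\rho(\rho/\delta)^{\omega/3}\le C\delta^{-\omega/3}$.

The remaining points have $\|y\|_\infty<\delta$. For them, use the quadratic model at $0$ with difference step $\delta$. Its error is at most $C\delta\|y\|^2$. ∎

Let $\tilde f_S$ be this approximation to the restriction of $f$ to $S$, and put $\tilde f(x)=\sum_Sc_S\tilde f_S(x_S)$. By Lemma 2.1(ii), all the $\tilde f_S$ together cost $C\delta^{-\omega/3}$ evaluations of $g$. Since $\sum_S\|x_S\|^2\le D^{\omega-1}\|x\|^2$, there is a constant $C_0$, depending only on $\omega$ and $D$, such that

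$$|f(x)-\tilde f(x)|\le C_0\delta\|x\|^2,\qquad x\in[-1,1]^n. \tag{2.2}$$

For the local phase we use Li's element correction [10] with a trust region. Partition the columns greedily into $p\le D^2$ groups so that no two columns of a group have a nonzero in the same row. Put $K=Dp$ and $\rho=\sqrt{\epsilon/(4K)}$. To *correct* a group $c$ of a symmetric matrix $B$ at $x$ is to set

$$b_{ij}=b_{ji}=\frac1\rho\,e_i^T\Big(g\big(x+\rho\textstyle\sum_{l\in c}e_l\big)-g(x)\Big),\qquad j\in c,\ (i,j)\in M.$$

The elements of $B$ outside $M$ are zero.

ALGORITHM 2.1. *Given $\delta\in(0,1]$ and $\epsilon>0$, do the following.*

*In the first phase:*

1. *Construct $\tilde f$.*
2. *Choose $x^1\in[-1,1]^n$ at which $\tilde f(x)+C_0\delta\|x\|^2$ is within $\delta$ of its infimum over this cube.*

*In the second phase, form $B$ by correcting every group at $x^1$. Then, for $k=1,2,\dots$:*

1. *Stop if $\|g(x^k)\|\le\epsilon$.*
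2. *Correct the next group, in cyclic order, at $x^k$.*
3. *Let $s^k$ minimize $g(x^k)^Ts+\frac12s^TBs$ over $\|s\|\le\rho$, and set $x^{k+1}=x^k+s^k$.*

## 3. Complexity results for the algorithm.

The first phase settles the order of the cost of global minimization for each pattern with bounded $D$.

THEOREM 3.1. *For $0<\delta\le1$, a point with $f(x)\le f(x^*)+\delta$ can be found with $C\delta^{-\omega/3}$ gradient evaluations. Conversely, for every pattern and every $\Delta\ge2\delta$, a randomized algorithm that finds such a point with probability at least $1/2$ needs at least $C^{-1}\delta^{-\omega/3}-1$ evaluations.*

*Proof.* By (2.2) and $\|x^*\|\le1$,

$$f(x^1)\le\tilde f(x^*)+C_0\delta+\delta\le f(x^*)+(2C_0+1)\delta. \tag{3.1}$$

Rescaling $\delta$ gives the first assertion.

The second is the classical packing argument [12]. We may assume that $\delta$ is small. The unit ball in the variables of a largest clique contains at least $C^{-1}\delta^{-\omega/3}$ disjoint balls, each supporting a smooth well of depth $2\delta$ with $1$-Lipschitz Hessian. Let $f$ be one of these wells, chosen uniformly. An algorithm with $T$ evaluations and one output finds it with probability at most $C(T+1)\delta^{\omega/3}$. ∎

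LEMMA 3.2. *From any $x^1$, the second phase stops after at most $1+16\sqrt K\,(f(x^1)-f(x^*))\,\epsilon^{-3/2}$ steps.*

*Proof.* Each element of $B$ was computed at one of the last $p$ iterates, with truncation error at most $\rho/2$. Its present error is therefore at most $p\rho$, and $\|B-H(x^k)\|\le K\rho$.

There is $\mu\ge0$ such that $(B+\mu I)s^k=-g(x^k)$, $B+\mu I\succeq0$ and $\mu(\rho-\|s^k\|)=0$. Taylor's theorem gives

$$\|g(x^{k+1})\|\le\mu\rho+\tfrac32K\rho^2,\qquad f(x^{k+1})-f(x^k)\le-\tfrac12\mu\rho^2+\tfrac23K\rho^3.$$

If $\|g(x^{k+1})\|>\epsilon=4K\rho^2$, then $\mu>\frac52K\rho$. Hence $f$ decreases by at least $K\rho^3/2=\epsilon^{3/2}/(16\sqrt K)$. ∎

*Proof of Theorem 1.2.* The second phase alone, started at $x^0$, costs $C(1+\Delta\epsilon^{-3/2})$ evaluations. By (3.1), the full algorithm costs $C(\delta^{-\omega/3}+\delta\epsilon^{-3/2})$. With $\delta=\min\{1,\epsilon^{9/(2\omega+6)}\}$ this is at most $C(1+\epsilon^{-3\omega/(2\omega+6)})$. Use whichever bound is smaller. ∎

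## 4. A family of hard functions.

The functions below force an algorithm to add up hidden vectors stored at the leaves of a tree. Each level of the tree has one set of variables, shared by all its nodes. A partial sum is held in a narrow hidden well. When the well is occupied, a switch directs the lower levels to the next child.

From now on $C$ depends only on $\omega$. Fix a large integer $r$ and put $b=r^\omega$. The depth $J$ of the tree tends to infinity. The symbols $O(\cdot)$ and $o(\cdot)$ refer to this limit with $r$ fixed, and are uniform in the level, the point and the hidden data. The letter $c$ denotes positive constants that may depend on $r$.

**The hidden data.** Take the complete $b$-ary tree with leaves at level $0$ and root at level $J$. Give the leaves independent Gaussian vectors $X_u\in R^\omega$ with mean zero and covariance $J^{-2}I$. If $u$ has children $u_1,\dots,u_b$, put

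$$X_{uj}=b^{-1/2}(X_{u_1}+\dots+X_{u_j}),\qquad X_u=X_{ub}.$$

Let $\mathcal G$ be the event that all components of all these vectors lie in $[-\frac12,\frac12]$. Its probability is $1-O(b^Je^{-J^2/8})$. In this section we assume that $\mathcal G$ holds.

List the points of $\{0,10,\dots,10(r-1)\}^\omega$ as $\gamma_1=0,\gamma_2,\dots,\gamma_b$, with consecutive points at distance $10$. Define addresses by $a(\mathrm{root})=0$ and $a(u_j)=ra(u)+\gamma_j$. Nodes of the same level have distinct addresses in $10Z^\omega$.

Put $\beta=C_1b\ln b$, where $C_1$ is a large constant depending only on $\omega$, and define

$$W_l=8^Jr^l,\qquad d_l=W_0^6\beta^l,\qquad \pi_l=d_l/W_0^2,\qquad \theta_l=1/(J^2W_l).$$

Since $\beta^{2/3}\ge r$, we have

$$d_l^{1/3}W_l\le\pi_l/W_0. \tag{4.1}$$

**Auxiliary functions.** Choose the following smooth functions of one variable. All their derivatives of positive order are bounded, and the $k$th derivatives of $Z_l$ and $U_l$ are $O(\theta_l^{1-k})$.

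- $S$ is even and convex, $S(s)=s^2/2$ for $|s|\le2$, and $|S'|\le3$.
- $V$ is even and convex, $V=0$ on $[-1,1]$, and $|V'|=1$ outside $(-2,2)$.
- $Z_l$ is convex, $Z_l=0$ on $[0,1]$, and $|Z_l'|=2$ outside $(-\theta_l,1+\theta_l)$.
- $U_l$ is even with values in $[-5,0]$, $0\le U_l'\le1$ on $[0,\infty)$, and $U_l'=1$ on $[\theta_l,4]$.
- $\tau$ has values in $[0,4]$, $0\le\tau'\le1$, and $\tau'=1$ on $[-1,2]$.
- $\psi$ is nonincreasing with values in $[0,2]$. It equals $1-q$ for $q\in[-\frac12,\frac34]$, vanishes for $q\ge\frac78$, and satisfies $\psi\le-\psi'$ on $[\frac34,\infty)$.
- $\varphi$ is even, $\varphi(0)=1$, $\varphi''(0)<0$, $-2\le\varphi'<0$ on $(0,1)$, and $\varphi=0$ on $[1,\infty)$.
- $\chi=(b^{\chi_0}-1)/(b-1)$, where $\chi_0$ is a fixed function into $[0,1]$ that is $0$ on $[-1,1]$ and $1$ outside $(-3,3)$.

The last choice ensures that

$$|\chi'|\le C(\ln b)(\chi+1/b). \tag{4.2}$$

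The next lemma provides a *sensor*: a variable that reads a function of $\omega$ arguments, although no term has more than $\omega$ arguments.

LEMMA 4.1. *Let $h=\partial_1G$, where $G:R^k\to R$ is smooth, $|h|\le1$, and each derivative of $G$ of positive order is $O(1)$. For large $J$ there is a smooth function $\bar G$, with derivatives of orders one to three of size $O(J)$, such that*

$$\Phi_h(\zeta,s)=S(s)-JG(\zeta+se_1/J)+\bar G(\zeta)$$

*has the following properties.*

*(i) $\Phi_h(\zeta,s)\ge\max\{0,|s|-2\}$ and $\Phi_h(\zeta,0)\le2$. Also $\bar G(\zeta)=0$ wherever $G(\zeta)=h(\zeta)=0$.*

*(ii) If $\partial_s\Phi_h=O(1/J)$ at $(\zeta,s)$, then*

$$s=h(\zeta)+o(1),\qquad \nabla_\zeta\Phi_h=-(\partial_s\Phi_h)(\nabla h(\zeta)+o(1)).$$

*If, in addition, $h$ is constant within distance $2/J$ of $\zeta$, then $\nabla_\zeta\Phi_h=0$.*

*Proof.* We have $\partial_s\Phi_h=S'(s)-h(\zeta+se_1/J)$. For $|s|\ge2$ this has the sign of $s$ and modulus at least $1$. On $[-2,2]$ its derivative in $s$ is $1+O(1/J)$. It therefore has a unique zero $s^*(\zeta)\in[-1,1]$, and the derivatives of $s^*$ are $O(1)$ by the implicit function theorem.

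Put $\bar G(\zeta)=JG(\zeta+s^*e_1/J)-S(s^*)$. Then

$$\Phi_h=\int_{s^*}^s\big(S'(t)-h(\zeta+te_1/J)\big)\,dt,\qquad \nabla_\zeta\Phi_h=-\int_{s^*}^s\nabla h(\zeta+te_1/J)\,dt.$$

For $|s|\le2$ we also have $\partial_s\Phi_h=(s-s^*)(1+O(1/J))$. These formulas give the assertions. ∎

For $1\le l\le J$ and $1\le j\le b$, put $\zeta_{uj}=W_l(a(u)+X_{uj})$ for each node $u$ of level $l$, and

$$h_{lj}(\zeta)=\sum_{u\text{ of level }l}\big[\varphi(\|\zeta-\zeta_{uj}\|)-\varphi(\|\zeta-\zeta_{uj}-3e_1\|)\big].$$

The negative terms make the integral along each line parallel to $e_1$ vanish. Hence $h_{lj}=\partial_1G_{lj}$, where $G_{lj}$ and $\bar G_{lj}$ are sums of translates of fixed functions, supported within distance $4$ of the points $\zeta_{uj}$. For the leaves, put

$$P(z)=-\sum_{u\text{ a leaf}}\ \prod_{i=1}^\omega\varphi\big((z-a(u)-X_u)_i/4\big).$$

Only $G_{lj}$, $\bar G_{lj}$ and $P$ depend on the hidden data.

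**The function.** Level $0$ has a register $z_0\in R^\omega$. Each level $l\ge1$ has registers $z_{lj}\in R^\omega$ and scalar sensors $s_{lj}$ and $w_{lji}$, for $j\le b$ and $i\le\omega$. It also has scalar switches $t_{lj}$ for $j<b$. Let $v$ be the vector of all these variables.

Define the following affine functions of $v$, with $a_J=0$, $y_{l0}=0$ and $y_{0b}=z_0-a_0$:

$$a_{l-1}=ra_l+\sum_{j<b}t_{lj}(\gamma_{j+1}-\gamma_j),\qquad y_{lj}=z_{lj}-a_l,$$

$$m_{lj}=y_{lj}-y_{l,j-1}-b^{-1/2}y_{l-1,b},\qquad q_{lj}=\sum_{k\le j}\Big(1-s_{lk}+\sum_iw_{lki}\Big).$$

Put $\sigma_{lj}=\psi(q_{lj})$ and $\sigma_{0b}=1$. A third subscript on $y$ or $m$ denotes a component. Define

$$F(v)=d_0\Big[P(z_0)+\sum_iV(y_{0bi})\Big]+\sum_{l=1}^J(F_l^1+F_l^2+F_l^3),$$

where

$$F_l^1=Jd_l\sum_{j\le b}\Big[\Phi_{h_{lj}}(W_lz_{lj},s_{lj})+\sum_i\Phi_\chi(y_{lji},w_{lji})\Big],$$

$$F_l^2=-d_l\sum_{j\le b}\sigma_{lj}+d_l\sum_{j<b}\big[(1-2\sigma_{lj})\tau(t_{lj})+Z_l(t_{lj})\big],$$

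$$F_l^3=\pi_l\sum_{j\le b}4^{-j}\sum_i\big[\sigma_{l-1,b}\,U_l(m_{lji})+V(y_{lji})\big].$$

The gate $\sigma_{lj}$ opens when the first $j$ registers occupy wells of the node with address $a_l$. The term $F^2_l$ then moves the lower address to the next child. The term $F_l^3$ pulls the next register toward the next partial sum.

The function $F$ is coercive, and

$$F(0)-\inf F=O(Jd_J). \tag{4.3}$$

Call $v$ *critical* if, at each level $l$, the partial derivatives of $F$ are at most $\pi_l/J$ in modulus for registers and switches, and at most $\pi_l/(JW_l)$ for sensors.

LEMMA 4.2. *For large $J$, at every critical point the sensors, the switches and the vectors $y_{lj}$ are bounded, and*

$$W_Jz_{Jb}=\zeta_{\mathrm{root},b}+o(1).$$

*Proof.* We write $h_{lk}$ also for its value at $W_lz_{lk}$.

*Step 1: the sensors.* Regard the gates as independent arguments of $F$. Since $\tau\in[0,4]$ and $U_{l+1}\in[-5,0]$, we have $-\partial F/\partial\sigma_{lj}\in[d_l,9d_l]$. Put

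$$\lambda_{lj}=\psi'(q_{lj})\,\frac{\partial F}{\partial\sigma_{lj}}\in[0,Cd_l],\qquad \mu_{lk}=\sum_{j\ge k}\lambda_{lj}.$$

Criticality in $s_{lk}$ and $w_{lki}$ gives

$$Jd_l\,\partial_s\Phi_{h_{lk}}=\mu_{lk}+o(\pi_l/W_l),\qquad Jd_l\,\partial_s\Phi_\chi=-\mu_{lk}+o(\pi_l/W_l).$$

By Lemma 4.1,

$$q_{lj}=\sum_{k\le j}\Big(1-h_{lk}+\sum_i\chi(y_{lki})\Big)+o(1), \tag{4.4}$$

and all the summands are nonnegative. The sensor $s_{lk}$ contributes

$$-W_l\mu_{lk}(\nabla h_{lk}+o(1))+o(\pi_l) \tag{4.5}$$

to the gradient in $z_{lk}$. The sensor $w_{lki}$ contributes

$$\mu_{lk}(\chi'(y_{lki})+o(1))+o(\pi_l) \tag{4.6}$$

to the derivative in $y_{lki}$. This last contribution is zero if $|y_{lki}|\le0.9$.

*Step 2: the switches.* If $\lambda_{lj}\ne0$, then $q_{lj}<7/8$. In that case (4.2) and (4.4) give $\sum_{k\le j}\sum_i|\chi'(y_{lki})|\le C\ln b$. Summing (4.6), and adding $O(\pi_l)$ for $F^3_l$ and $F^3_{l+1}$, we see that the derivative of $F$ with respect to $a_l$ through the vectors $y_{lj}$ has norm at most $Cb(\ln b)d_l$. The same bound holds at level $0$.

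The derivative of $F$ in $t_{lj}$ through all the lower addresses is therefore at most

$$Cb\ln b\sum_{k<l}r^{l-1-k}d_k\le d_l/4,$$

by the choice of $C_1$. The rest of this derivative is

$$d_l\big[(1-2\sigma_{lj})\tau'(t_{lj})+Z_l'(t_{lj})\big].$$

If $\sigma_{lj}\le1/4$, this is at least $d_l/2$ for $t_{lj}\ge0$ and at most $-d_l$ for $t_{lj}\le-\theta_l$. If $\sigma_{lj}=1+o(1)$, it is at most $-d_l/2$ for $t_{lj}\le1$ and at least $d_l/2$ for $t_{lj}\ge1+\theta_l$. Hence

$$\sigma_{lj}\le\tfrac14\ \Rightarrow\ |t_{lj}|\le\theta_l,\qquad \sigma_{lj}=1+o(1)\ \Rightarrow\ |t_{lj}-1|\le\theta_l. \tag{4.7}$$

*Step 3: the addresses.* We show by downward induction that there is a path from the root to a leaf whose node $u$ at level $l$ satisfies

$$W_l\|a_l-a(u)\|\le10b(J-l)/J^2=o(1). \tag{4.8}$$

This holds at the root. Assume it at a level $l\ge1$, and put $x_k=W_lz_{lk}-\zeta_{uk}$.

Suppose that $q_{lj}<7/8$ for some $j\ge k$. By (4.4), $h_{lk}\ge1/9$ and $\|y_{lk}\|_\infty<3$. So $z_{lk}$ lies in a well, and this well belongs to $u$, because addresses are $10$ apart. Thus

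$$q_{lj}<\tfrac78\text{ for some }j\ge k\quad\Rightarrow\quad h_{lk}=\varphi(\|x_k\|)\ge\tfrac19,\quad \|y_{lk}\|_\infty\le0.6. \tag{4.9}$$

In particular, the contributions (4.6) then vanish.

If $q_{lj}\le3/4$, then $\mu_{lk}\ge d_l$ for every $k\le j$. All contributions to the gradient in $z_{lk}$ other than (4.5) are $O(\pi_l)$, so $\nabla h_{lk}=o(1)$. With (4.9), this gives $x_k=o(1)$, and hence $q_{lk}=o(1)$, for every $k\le j$.

Consequently there is $j^*\in\{1,\dots,b+1\}$ such that

$$x_j=o(1)\text{ and }q_{lj}=o(1)\ \text{ for }j<j^*,\qquad q_{lj}>\tfrac34\ \text{ for }j\ge j^*. \tag{4.10}$$

By (4.7), $a_{l-1}$ is within $10b\theta_l$ of $ra_l+\gamma_{\min\{j^*,b\}}$. This proves (4.8) at level $l-1$, for the child of $u$ with index $\min\{j^*,b\}$.

*Step 4: the sums.* We show by upward induction along this path that

$$\sigma_{lb}=1+o(1),\qquad y_{lb}=X_u+o(1/W_l). \tag{4.11}$$

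At the leaf, criticality gives $\partial_iP(z_0)+V'(y_{0bi})=O(W_0^{-2})$. Since $|\partial_iP|\le1/2$, we have $\|y_{0b}\|_\infty<2$. Put $x=z_0-a(u)-X_u$, so that $\|x\|_\infty\le2.6$. Then $\partial_iP$ has the sign of $x_i$ and modulus at least $c|x_i|$, while $V'(y_{0bi})$ is zero or has the same sign. Hence $x=O(W_0^{-2})$, which proves (4.11) at level $0$.

At level $l\ge1$ it suffices to show that $j^*=b+1$. Suppose instead that $j=j^*\le b$. By (4.4) and (4.10), $\|x_j\|\ge c$. Let $x_{ji}$ be a component of $x_j$ of largest modulus. We take it to be positive, the other case being symmetric. By (4.8), (4.10) and the induction hypothesis,

$$m_{lji}=(x_{ji}+o(1))/W_l\ge\theta_l,\qquad y_{lji}=(X_{uj})_i+(x_{ji}+o(1))/W_l>-1.$$

Both $U_l'(m_{lji})$ and $V'(y_{lji})$ are nonnegative. The first equals $1$ if $m_{lji}\le4$, and the second equals $1$ otherwise. Consider the derivative of $F$ in the $i$th component of $z_{lj}$.

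- The $j$th term of $F^3_l$ contributes at least $(1-o(1))4^{-j}\pi_l$.
- The next term, if present, contributes at least $-(1+o(1))4^{-j-1}\pi_l$.
- The sensors contribute at least $cW_l\mu_{lj}-o(\pi_l)$. If $\mu_{lj}=0$, this follows from (4.5) and (4.6). If $\mu_{lj}>0$, then (4.9) and $\|x_j\|\ge c$ give $-\partial_ih_{lj}\ge c$, and (4.6) vanishes.
- If $j=b$ and $l<J$, then $F^3_{l+1}$ contributes $\sigma_{lb}\,O(\pi_l)$. Since $q_{lb}>3/4$ and $\psi\le-\psi'$ there, $\mu_{lb}\ge d_l\sigma_{lb}$. This contribution is therefore absorbed by $cW_l\mu_{lb}$.

The derivative is at least $c\pi_l$, which contradicts criticality. Thus (4.11) holds. At the root it gives the last assertion of the lemma, and boundedness follows from Step 1, (4.7), (4.10) and (4.11). ∎

It remains to give $F$ the required pattern. It is a sum of $O(J)$ terms of the form $d_l\varphi_e(\text{at most }\omega\text{ linear forms in }v)$. Here each $\Phi$ is split into its three terms, and the products $\sigma\tau$ and $\sigma U$ have two arguments. We take $W_lt_{lj}$ and $W_lm_{lji}$ as the arguments in $Z_l$ and $U_l$, and the other arguments as written. Then the derivatives of $\varphi_e$ of orders one to three are $O(J^2)$.

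Multiply each form in such a term by $d_l^{1/3}$, and list all the forms, with repetitions, as the rows of a matrix $A$. This matrix is injective and has $n_0=O(J)$ rows, all nonzero. Now

$$F(v)=\phi(Av),\qquad \phi(\xi)=\sum_e\phi_e(\xi_e),$$

where the $\xi_e$ are disjoint blocks of at most $\omega$ components. The first and second derivatives of $\phi$ are bounded, uniformly in the hidden data. Its Hessian is block diagonal, with Lipschitz constant $L_0=O(J^2)$.

A column of $A$ belonging to a sensor of level $l$ has norm $O(d_l^{1/3})$. A column belonging to a register has norm $O(d_l^{1/3}W_l)$. For a switch the norm is

$$O\Big(\sum_{k\le l}d_k^{1/3}W_kr^{l-k}\Big)=O(d_l^{1/3}W_l).$$

Therefore (4.1) gives

$$|\nabla\phi(Av)^T\xi|\le\|\xi\|\ \text{ for all }\xi\in\operatorname{range}A\quad\Rightarrow\quad v\text{ is critical}. \tag{4.12}$$

LEMMA 4.3. *Let $\max\{k,2\}=\omega$, and let $m$ be at least a sufficiently large multiple of $J$. There are a quadratic form $Q$ and a selection $\Pi$ of coordinates, both independent of the hidden data, such that*

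$$f(x)=\phi(\Pi x)+Q(x)$$

*belongs to $\mathcal F(M_{m,k},L_0,R_0,\Delta_0)$ with $x^0=0$, where*

$$R_0=O(J^2d_J^{1/3}W_J),\qquad \Delta_0=O(Jd_J).$$

*Moreover, there is $\epsilon_0\ge c/J$ such that $\|\nabla f(x)\|\le\epsilon_0$ implies $\Pi x=Av+o(1)$ for a critical $v$.*

*Proof.* Let the columns of $Y$ be an orthonormal basis of $\operatorname{range}A$. Since no row of $A$ is zero, a generic choice gives $Y$ no zero entry. We lay out a linear circuit for $\nu\mapsto Y\nu$ on the grid, using the first unknown at each site.

A wire is a path with terms $(x'-\kappa x)^2$ on its edges, which copy or scale a value. An adder is a unit square with opposite corners $x_1,x_2$ and remaining corners $x_3,x_4$, carrying

$$(x_3-x_1-x_2)^2+(x_4-x_1+x_2)^2.$$

The products $x_1x_2$ cancel, so this form has the pattern of the grid. Its output is $x_3$.

Use one block of the grid for each entry $Y_{ij}$. It receives $\nu_j$ from above and a partial sum $\varsigma$ from the left, with $\varsigma=0$ at the left boundary. An adder in its upper half sends $\varsigma'=\varsigma+Y_{ij}\nu_j$ to the right. An adder in its lower half sends $(\varsigma'-\varsigma)/Y_{ij}=\nu_j$ downward. No wires cross, so blocks of fixed size suffice.

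The components of $Y\nu$ emerge on the right, and those of each $\xi_e$ are consecutive. If $k\ge2$, transfer the components of $\xi_e$ to different fields and lead them to one site. If $k=1$, there are at most two, and we lead them to adjacent sites. Let $\Pi$ select these terminal coordinates. Finally, add $x_i^2$ for each unused variable.

The sum $Q_0$ of all these squares has pattern $M_{m,k}$, as does $\phi(\Pi x)$. Its kernel is $\{E\xi:\xi\in\operatorname{range}A\}$, where $E$ is linear and $\Pi E\xi=\xi$. Only $O(J^2)$ coordinates of $E\xi$ are nonzero, each of size at most $C\|\xi\|$. Hence $\|E\|=O(J)$.

Put $Q=\Lambda Q_0$ and $\epsilon_0=1/(2\|E\|)$. Write $x=EAv+x^\perp$ with $x^\perp$ orthogonal to the kernel. Because $\nabla\phi$ is bounded, $f$ is coercive. For large $\Lambda$ we also have $\inf f\ge\inf F-1$, so (4.3) gives $\Delta_0$. Adding $Q$ does not change the Lipschitz constant of the Hessian.

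If $\|\nabla f(x)\|\le\epsilon_0$, then $x^\perp\to0$ uniformly as $\Lambda\to\infty$. For $\xi\in\operatorname{range}A$,

$$\nabla\phi(\Pi x)^T\xi=\nabla f(x)^TE\xi.$$

The right side has modulus at most $\|\xi\|/2$. Since $\nabla^2\phi$ is bounded, a sufficiently large $\Lambda$, depending on $J$ but not on the hidden data, makes (4.12) applicable. Thus $v$ is critical.

This applies in particular to a global minimizer. There, Lemma 4.2 gives $\|a_l\|=O(r^{J-l})$, so each component of $Av$ is $O(d_J^{1/3}W_J)$. The bound on $R_0$ follows. ∎

## 5. The lower bound.

An evaluation of $f$ and its derivatives inspects each of the $2bJ+1$ hidden functions $G_{lj}$, $\bar G_{lj}$, $P$ at one point. We call each such inspection a *probe*. Write the point as $W_lz$ for $l\ge1$, and as $z$ for $l=0$.

The probe *belongs* to the node $u$ of level $l$ if $\|z-a(u)\|_\infty<5$. There is at most one such node. A probe at a leaf is answered by $X_u$. A probe of $G_{lj}$ or $\bar G_{lj}$ belonging to $u$ *hits* $(u,j)$ if $\|W_lz-\zeta_{uj}\|\le5$. It is answered by $X_{uj}$ if it hits, and by the word "miss" otherwise.

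On $\mathcal G$, these answers determine $f$ near the evaluation point. The probing game itself is defined for all Gaussian data.

We use an inequality of Bobkov and Chistyakov [2]. If $\mathsf m(X)$ is the supremum of the density of $X$, then independent random vectors in $R^\omega$ satisfy

$$\mathsf m(X_1+\dots+X_k)^{-2/\omega}\ge e^{-1}\sum_{i=1}^k\mathsf m(X_i)^{-2/\omega}. \tag{5.1}$$

LEMMA 5.1. *For large $J$, any procedure making at most $T'$ adaptive probes hits $(\mathrm{root},b)$ with probability at most $2T'(2/b)^J$.*

*Proof.* We may fix the procedure's random choices. We also give it extra information. To *open* a node is to open all its descendants and disclose all the leaf vectors below it.

A probe at a closed leaf opens that leaf. Call a probe at $(u,j)$ a *trial* if one of the first $j$ children of $u$ is closed. Every other probe has an answer determined by the disclosed data. A node of level $l$ is opened when a trial at it hits, or when it has received $b^l$ trials. These three kinds of opening are called *direct*. In addition, a node is opened as soon as half of its children are open.

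Fix a history. For a node $u$, let $\mathsf P_u$ be the law of the leaves below $u$, conditioned on their disclosed values and on the missed trials in this subtree. Let $\mathsf Q_u$ be the product of these laws over the children of $u$. If $u$ is closed and is not a leaf, then $\mathsf P_u$ is $\mathsf Q_u$ conditioned on the misses at $u$.

We claim that, for closed $u$ of level $l$, the density of $X_u$ under $\mathsf P_u$ is at most $(4^lJ)^\omega$. This holds at the leaves. Assume it at level $l-1$. If one of the first $j$ children of $u$ is closed, then $X_{uj}$ has density at most $(\sqrt b\,4^JJ)^\omega$ under $\mathsf Q_u$. A given probe therefore hits $(u,j)$ with $\mathsf Q_u$-probability at most

$$\big(10\sqrt b\,4^JJ/W_l\big)^\omega\le2^{-J}b^{-l}. \tag{5.2}$$

An earlier miss whose outcome is now determined by disclosed data imposes no further condition. There have been at most $b^l$ trials at $u$, so $\mathsf P_u\le2\mathsf Q_u$.

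At least $b/2$ children are closed. By (5.1), the density of $X_u$ under $\mathsf Q_u$ is at most $(2e)^{\omega/2}(4^{l-1}J)^\omega$. Since $2(2e)^{\omega/2}\le4^\omega$, the claim follows.

While the root is closed, the law of the data given the history is $\mathsf P_{\mathrm{root}}$. Apply $\mathsf P_u\le2\mathsf Q_u$ along the path from the root, and then use (5.2). This shows that a trial at level $l$ hits with conditional probability at most $b^{-l}$.

Give a node of level $l$ the weight $(b/2)^l$. Openings of leaves and openings after $b^l$ trials account for weight at most $1$ per probe. Hits account for expected weight at most $1$ per probe. The expected weight opened directly is therefore at most $2T'$.

On the other hand, if a node of level $l$ is opened before its parent, then direct openings in its subtree have total weight at least $(b/2)^l$. This follows by induction from the rule on half of the children. After a hit at $(\mathrm{root},b)$ the root is open, so Markov's inequality completes the proof. ∎

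*Proof of Theorem 1.3.* Draw the data conditionally on $\mathcal G$, and let $f$ be as in Lemma 4.3. By Lemmas 4.2 and 4.3, an $\epsilon_0$-stationary point gives a probe of $\bar G_{Jb}$ that hits $(\mathrm{root},b)$. Count the algorithm's output as one more evaluation. If it succeeds with probability at least $1/2$, then Lemma 5.1 gives

$$\tfrac12\Pr(\mathcal G)\le2(2bJ+1)(T+1)(2/b)^J.$$

Thus $T\ge(b/3)^J$ for large $J$.

Let $\alpha=3\omega/(2\omega+6)$, so that $(\frac23+\frac2\omega)\alpha=1$. Since $d_J=(8^6\beta)^J$ and $W_J=(8b^{1/\omega})^J$, there is a constant $C_2$, depending only on $\omega$, such that for large $J$

$$\sqrt{L_0}\,\Delta_0\,\epsilon_0^{-3/2}\le(C_2b\ln b)^J,\qquad (L_0R_0^2/\epsilon_0)^\alpha\le(C_2b\ln b)^J. \tag{5.3}$$

We may assume that $\eta<1$. Choose $r$ so large that $b/3\ge(C_2b\ln b)^{1-\eta/2}$, and let $J$ be the largest integer with $(C_2b\ln b)^J\le N$. Then $J=O(\log N)$, so the grid is large enough for Lemma 4.3.

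Rescale $x$ and $f$ so that $L_0$ and $\epsilon_0$ become $L$ and $\epsilon$. The left sides of (5.3) are invariant under this scaling. The rescaled function therefore lies in $\mathcal F(M_{m,k},L,R,\Delta)$. Finally, $T\ge(b/3)^J\ge N^{1-\eta}$ when $N$ is large. ∎

## 6. Concluding remarks.

For sparse nonconvex problems with a bounded number of nonzeros per row, the worst-case exponent of the gradient complexity is determined by the largest dense principal submatrix of the Hessian. When only a bound on the decrease of $f$ is known, Theorem 1.3 shows that element correction with a trust region already has the optimal exponent $3/2$, even on the five-point stencil. When the distance to a global minimizer is bounded, the exponent falls to $3\omega/(2\omega+6)$, in any number of variables.

The results have several limits. They count evaluations only, and minimizing the model in the first phase may take exponential time for a general pattern. For a band matrix, its minimization over a product grid is a dynamic programming problem. The constant in Theorem 1.2 grows rapidly with $\omega$ and $D$. The hard functions have large Hessians, which (1.2) permits.

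Theorem 1.3 leaves a factor $N^\eta$, and it applies to the patterns $M_{m,k}$ and those containing them. It does not cover narrow bands. In particular, we do not know whether the exponent $3/5$ is optimal for tridiagonal Hessians.
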